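\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\V}{{\cal V}}
\newcommand{\pf}{\par\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\Box$\bigskip}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Optimal impulse control problems with functional constraints\\ and without accumulation of impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
We study impulse control of a deterministic flow with nonnegative total costs and finitely many constraints, when strategies must be non-explosive: the impulse moments may not accumulate. For a fixed initial state we give an equivalent linear program and examine stationary strategies. Under compactness-continuity conditions and with strictly positive impulse costs, a non-explosive strategy with finite costs is outperformed by a stationary non-explosive one whenever the square roots of its one-step costs are almost surely summable. The square root cannot be replaced by any function of smaller order at zero. For a Pareto optimal strategy with finite costs, the conclusion holds in every measurable model. We also show that the $[0,\infty]$-valued value function need not be Borel measurable, even for a linear system in $\RR^5$ with five linear impulses and positive definite quadratic costs.

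\section{Introduction}

In the classical formulation of impulse control, the impulse moments of an admissible strategy tend to infinity. This requirement is usually made harmless by an impulse cost bounded away from zero, and the problem is then treated by dynamic programming, see \cite{Barles,BL}. Problems with functional constraints are more conveniently handled by linear programs over occupation measures, see \cite{Claeys} for impulsive systems and \cite{DHP} for Markov decision processes (MDPs).

Piunovskiy and Zhang \cite{PZ} developed the latter method for a general flow and arbitrary nonnegative impulse costs. They allow the impulse moments to accumulate, and count the costs only up to the accumulation time. Under compactness-continuity conditions they obtain an equivalent linear program and an optimal stationary strategy. Without constraints, the value function is lower semicontinuous \cite{PPTZ}. Later works deal with aggregated occupation measures \cite{PZagg}, duality \cite{PZdual}, and the amount of randomization needed in constrained MDPs \cite{LJC,PZext}. The convention of \cite{PZ} lets the decision maker escape all future costs by applying infinitely many cheap impulses in a finite time. We ask what remains of the theory if such an explosion is forbidden. To the best of our knowledge, this has not been studied.

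Non-explosion is not a closed condition, nor is it a constraint of the type considered in \cite{PZ}. Its closest relative is the objective of visiting a set infinitely often in a countable MDP \cite{Hill,KMST19,KMST21}. For that objective, stationary strategies may be far from optimal, and the known remedy is additional memory. We look instead for a condition on the costs under which no memory is needed.

There are two main contributions. The first concerns stationary strategies. An exact linear program is easily obtained by adding time to the state, as in the auxiliary model of \cite{PZ}, but the resulting strategies use a clock. Disintegrating the usual occupation measure removes the clock, and may create an explosion. We prove that a non-explosive strategy with finite costs is nevertheless outperformed by a stationary non-explosive one if the square roots of its one-step costs are summable. Here we assume either the conditions of \cite{PZ} with strictly positive impulse costs, or that the state occupation measure is $\sigma$-finite. The square root is sharp. For Pareto optimal strategies with finite costs, none of these assumptions is needed. The proof designs a random walk by choosing conductances, an idea used for memoryless on-line algorithms in \cite{CDRS}. The constraints are met exactly by working in a face of the performance set, as is common for constrained MDPs \cite{FS}.

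The second contribution concerns the value function. We exhibit a linear-quadratic model in $\RR^5$ in which the states admitting a non-explosive strategy of finite cost form a non-Borel set. We also show that every $[0,1]$-valued lower semianalytic function on a compact metric space is the restriction of the value function of a compact model with continuous primitives. Non-Borel value functions are classical in dynamic programming without compactness-continuity conditions \cite{BS,Strauch}; our models satisfy these conditions. The device of a counter that follows a decreasing sequence comes from the work of Finkel and Skrzypczak on automata \cite{FiSk,Sk}.

The problem is stated in Section \ref{sec2}, and the linear program is given in Section \ref{sec3}. Section \ref{sec4} treats stationary strategies, Section \ref{sec5} treats the value function, and Section \ref{sec6} concludes. A construction on finite graphs is placed in the appendix.

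\section{Problem Statement}\label{sec2}

We use the model of \cite{PZ}. Its primitives, all Borel measurable, are as follows.
\begin{itemize}
\item $\X$ and $\A$ are nonempty Borel spaces of states and impulses.
\item $\phi:\X\times[0,\infty)\to\X$ is a flow: $\phi(x,0)=x$ and $\phi(x,s+t)=\phi(\phi(x,s),t)$.
\item $l:\X\times\A\to\X$ gives the state after an impulse.
\item $C_j^g:\X\to[0,\infty)$ and $C^I_j:\X\times\A\to[0,\infty)$, $j=0,\dots,J$, are the running cost rates and the impulse costs. Here $J\ge0$ is finite.
\end{itemize}

A control $b=(\theta,a)\in\B:=[0,\infty]\times\A$ means waiting for the time $\theta$ and then applying $a$. Let $\Delta\notin\X$ be an isolated point and $\X_\Delta:=\X\cup\{\Delta\}$. The next state is $F(x,b):=l(\phi(x,\theta),a)$ if $x\in\X$ and $\theta<\infty$, and $F(x,b):=\Delta$ otherwise. The one-step costs vanish at $\Delta$, and for $x\in\X$ they are
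\[
\bar C_j(x,b):=\int_0^\theta C_j^g(\phi(x,u))\,du+\II\{\theta<\infty\}\,C_j^I(\phi(x,\theta),a).
\]
We write $\bar C:=(\bar C_0,\dots,\bar C_J)$ and $c:=\sum_{j=0}^J\bar C_j$. Vectors are compared coordinatewise.

A strategy $\pi=\{\pi_n\}_{n\ge1}$ consists of Borel stochastic kernels $\pi_n(db|x_0,b_1,\dots,x_{n-1})$ on $\B$. It is stationary if $\pi_n=\widetilde\pi(db|x_{n-1})$ for a single kernel $\widetilde\pi$. With an initial state $x$, a strategy determines the law $P^\pi_x$ of the controls $B_n=(\Theta_n,A_n)$ and the states $X_n=F(X_{n-1},B_n)$. Put $T_n:=\Theta_1+\dots+\Theta_n$, $T_\infty:=\lim_n T_n$, and
\[
\V(x,\pi)=(\V_0(x,\pi),\dots,\V_J(x,\pi)):=E^\pi_x\Big[\sum_{n=1}^\infty\bar C(X_{n-1},B_n)\Big].
\]
Except in Section \ref{sec5}, the initial state $x_0\in\X$ is fixed. The occupation measure of $\pi$ is $\mu^\pi(\cdot):=\sum_{n\ge1}P^\pi_{x_0}((X_{n-1},B_n)\in\cdot)$.

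\begin{definition}
\begin{itemize}
\item[(a)] A strategy $\pi$ is non-explosive (from $x_0$) if $P^\pi_{x_0}(T_\infty=\infty)=1$. It has finite costs if $\V_j(x_0,\pi)<\infty$ for all $j$.
\item[(b)] A strategy $\pi'$ outperforms $\pi$ if $\V(x_0,\pi')\le\V(x_0,\pi)$.
\item[(c)] A non-explosive strategy $\pi$ is Pareto optimal if $\V(x_0,\pi')=\V(x_0,\pi)$ for every non-explosive $\pi'$ that outperforms it.
\end{itemize}
\end{definition}

Given constants $d_1,\dots,d_J\in[0,\infty)$, our problem is
\begin{eqnarray}\label{prob}
\mbox{Minimize over non-explosive }\pi&:&\V_0(x_0,\pi)\\
\mbox{subject to}&:&\V_j(x_0,\pi)\le d_j,\quad j=1,\dots,J.\nonumber
\end{eqnarray}
The problem in \cite{PZ} is (\ref{prob}) with all strategies admitted. The compactness-continuity condition of that paper is assumed below only where it is mentioned.

\begin{condition}\label{cond}
The space $\A$ is compact, $\phi$ and $l$ are continuous, and all $C^g_j$ and $C^I_j$ are lower semicontinuous.
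\end{condition}

Under this condition, $\B$ is compact and each $\bar C_j$ is lower semicontinuous, see the proof of \cite[Thm.4.1]{PZ}.

\section{Reformulation in terms of paths and as a linear program}\label{sec3}

\subsection{Paths}

We regard a pair $e=(x,b)\in\X_\Delta\times\B$ as a directed edge from $x$ to $F(x,b)$. Its \emph{duration} is $\tau(e):=\min\{\theta,1\}$ if $x\in\X$, and $\tau(e):=1$ if $x=\Delta$. A \emph{walk} is a finite or infinite sequence of consecutive edges, called its steps, and a \emph{path} is an infinite walk. For a walk $\gamma$, we denote by $\bar C(\gamma)$, $c(\gamma)$ and $\tau(\gamma)$ the corresponding sums over its steps. The word ``cost'' in the singular refers to $c$. A path is \emph{non-explosive} if $\tau(\gamma)=\infty$; for a path starting in $\X$, this means that $T_\infty=\infty$. A path is \emph{transient} if it visits each state of $\X_\Delta$ finitely often.

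\begin{lemma}\label{mix}
\begin{itemize}
\item[(a)] Let $\pi$ be a non-explosive strategy with finite costs, and let $\Gamma$ be a set of paths of full $P^\pi_{x_0}$-measure. Then $\V(x_0,\pi)=\sum_{i=1}^m\lambda_i\bar C(\gamma^i)$, where the $\lambda_i>0$ sum to one and the $\gamma^i\in\Gamma$ are non-explosive paths from $x_0$ of finite cost.
\item[(b)] Every finite convex combination of the vectors $\bar C(\gamma)$ of non-explosive paths from $x_0$ equals $\V(x_0,\pi)$ for some non-explosive $\pi$.
\end{itemize}
\end{lemma}

\pf (a) If an integrable random vector in $\RR^{J+1}$ lies almost surely in a convex set, then so does its expectation \cite{RW}. Apply this to the convex hull of the vectors $\bar C(\gamma)$, where $\gamma\in\Gamma$ starts at $x_0$, is non-explosive and has finite cost.

(b) After a history $h$, choose $b$ with probability proportional to the total weight of the given paths that begin with $(h,b)$. The resulting law is the given mixture of paths. \epf

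\subsection{The linear program}

Consider the following program over measures $\mu$ on $[0,\infty)\times\X\times\B$, where the first coordinate is time:
\begin{eqnarray}
\mbox{Minimize}&:&\int\bar C_0\,d\mu\quad\mbox{subject to}\quad\int\bar C_j\,d\mu\le d_j,\quad j=1,\dots,J;\label{lp}\\
&&\mu(\cdot\times\B)=\delta_{(0,x_0)}(\cdot)+\int_{\{\theta<\infty\}}\delta_{(s+\theta,F(x,b))}(\cdot)\,\mu(ds\times dx\times db);\label{bal}\\
&&\mu([0,t]\times\X\times\B)<\infty\quad\mbox{for all }t<\infty.\label{loc}
\end{eqnarray}

\begin{proposition}\label{plp}
Let $y\in[0,\infty)^{J+1}$. There is a non-explosive strategy with $\V(x_0,\pi)\le y$ if and only if some measure $\mu$ satisfies (\ref{bal}), (\ref{loc}) and $\int\bar C\,d\mu\le y$. In particular, problem (\ref{prob}) and the program (\ref{lp})--(\ref{loc}) have the same value. If this value is finite, it is attained in both or in neither.
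\end{proposition}

\pf Given $\pi$, take the paths from Lemma \ref{mix}(a). For each of them, put a unit mass at $(t_{n-1},x_{n-1},b_n)$ for every $n$ with $x_{n-1}\in\X$, where $t_n:=\theta_1+\dots+\theta_n$. This measure satisfies (\ref{bal}) and (\ref{loc}). The combination of these measures with the weights $\lambda_i$ is the required $\mu$.

Conversely, by (\ref{loc}) we can write $\mu(ds\times dx\times db)=\chi(db|s,x)\mu(ds\times dx\times\B)$. Let $\pi$ use $\chi(db|T_{n-1},X_{n-1})$ at step $n$ if $X_{n-1}\in\X$. Let $\nu_n$ be the law of $(T_n,X_n)$ restricted to $\{X_n\in\X\}$. Induction on $N$ in (\ref{bal}) gives $\sum_{n\le N}\nu_n\le\mu(\cdot\times\B)$. Hence $\V(x_0,\pi)\le\int\bar C\,d\mu$. Also, for each $t$, the expected number of $n$ with $X_n\in\X$ and $T_n\le t$ is finite. Thus $\pi$ is non-explosive. \epf

\section{Stationary strategies}\label{sec4}

\subsection{Sufficiency of stationary strategies}

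The strategy just constructed uses the elapsed time. The following theorem gives conditions under which the state alone is enough.

\begin{theorem}\label{main}
Let $\pi$ be a non-explosive strategy with finite costs. In each of the following cases, $\pi$ is outperformed by a stationary non-explosive strategy.
\begin{itemize}
\item[(a)] Condition \ref{cond} holds, $\sum_jC^I_j(x,a)>0$ for all $(x,a)$, and
\begin{equation}\label{root}
\sum_{n=1}^\infty\sqrt{c(X_{n-1},B_n)}<\infty\qquad P^\pi_{x_0}\mbox{-almost surely}.
\end{equation}
\item[(b)] The measure $\mu^\pi(dx\times\B)$ is $\sigma$-finite on $\X$, and (\ref{root}) holds.
\item[(c)] The strategy $\pi$ is Pareto optimal.
\end{itemize}
\end{theorem}

Note that (\ref{root}) follows from the linear condition $\int\sqrt c\,d\mu^\pi<\infty$. The proof is given after a lemma on a single path and a proposition on mixtures of paths.

\begin{definition}
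Let $\gamma$ be a path with states $x_0,x_1,\dots$ and steps $e_n=(x_{n-1},b_n)$. Step $n$ is \emph{returning} if $x_k=x_m$ for some $k<n\le m$. The path is \emph{light} if it is non-explosive and transient, $c(\gamma)<\infty$, and the sum of $\sqrt{c(e_n)}$ over its returning steps is finite.
\end{definition}

A \emph{rule} on a countable set $U\subseteq\X_\Delta$ assigns to each $x\in U$ a finitely supported distribution on the edges from $x$ into $U$. It defines a Markov chain on $U$.

\begin{lemma}\label{tail}
Let $\gamma$ be a light path and $\varepsilon>0$. There is a nonempty set $U$ of states of $\gamma$, and a rule on $U$ using only edges of $\gamma$, with the following property. From every state of $U$, the path of the chain is almost surely transient and non-explosive, and its expected cost is at most $\varepsilon$.
\end{lemma}

\pf Tails of light paths are light, so we may assume that $c(\gamma)\le\varepsilon/2$. Let $x_0,x_1,\dots$ be the states of $\gamma$. Put $t_{-1}:=-1$ and, for $k\ge0$,
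\[
s_k:=x_{t_{k-1}+1},\qquad t_k:=\max\{n:x_n=s_k\}.
\]
The states $s_k$ are distinct, and step $t_k+1$ leads from $s_k$ to $s_{k+1}$. These steps form a path, which we call the spine. If the spine is non-explosive, the rule that follows it is as required.

Suppose it is not. Let $H_k$ be the part of $\gamma$ between the indices $t_{k-1}+1$ and $t_k$. It is a closed walk at $s_k$, possibly with no steps. It avoids $s_0,\dots,s_{k-1}$, and all its steps are returning. Let $r_k$ be the sum of $\sqrt c$ over these steps. Then
\[
r_k\to0,\qquad\sum_kc(H_k)<\infty,\qquad\sum_k\tau(H_k)=\infty.
\]
Hence, for every $\delta>0$, infinitely many $k$ satisfy $c(H_k)<\delta\tau(H_k)$. A closed walk decomposes into simple cycles, so each such $H_k$ contains a simple cycle $L$ with $c(L)<\delta\tau(L)$.

Denote by $k'\ge k$ the largest index such that $s_{k'}$ lies on $H_k$. By transience, we can choose $k_1<k_2<\dots$ and simple cycles $L_i$ in $H_{k_i}$ such that no two of the walks $H_{k_i}$ share a state, $k_{i+1}>k_i'$, $\tau(L_i)>0$, and
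\[
11r_{k_i}^2+2c(L_i)/\tau(L_i)<2^{-i-1}\varepsilon.
\]
The edges of $H_{k_i}$ form a strongly connected graph. Apply Lemma \ref{gadget} to it, with the cycle $L_i$, the entrance $s_{k_i}$, the exit state $s_{k_i'}$, and $r$ slightly larger than $r_{k_i}$. Exiting now means taking the spine edge from $s_{k_i'}$. At the states $s_k$ with $k_i'<k<k_{i+1}$, follow the spine. These states lie on none of the selected closed walks, so we have defined a rule.

From any state of its domain, the chain passes once through each later graph $H_{k_i}$ and never returns to it. Thus it is transient, and its expected cost is at most $\varepsilon/2+\sum_{i\ge1}2^{-i-1}\varepsilon=\varepsilon$. The passages through the later graphs are independent, and each has duration at least one with probability at least $1/4$. So the total duration is almost surely infinite. \epf

Let $Z$ be the set of states lying on a closed walk of zero cost and positive duration. In particular, $\Delta\in Z$.

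\begin{proposition}\label{pmix}
Consider finitely many paths from $x_0$ of finite cost, each of which is light or visits $Z$. For every convex combination $y$ of their vectors $\bar C(\gamma)$, there is a stationary non-explosive strategy $\widetilde\pi$ with $\V(x_0,\widetilde\pi)\le y$.
\end{proposition}

\pf Let $\cal P$ consist of the light paths from $x_0$ that avoid $Z$, and of the finite walks from $x_0$ of finite cost that end at their first visit to $Z$. Let $D\subseteq\RR^{J+1}$ be the convex hull of $\{\bar C(\gamma):\gamma\in{\cal P}\}$. Cutting the given paths at their first visits to $Z$ does not increase $y$. We may therefore assume that $y\in D$, and we shall obtain $\V(x_0,\widetilde\pi)=y$.

\textit{Step 1: a face of $D$.} Let $\Phi$ be the face of $D$ whose relative interior contains $y$, and let $y+E$ be its affine hull, where $E$ is a linear subspace. The face is the convex hull of those $\bar C(\gamma)$, $\gamma\in\cal P$, that belong to it, see \cite[Thms.18.2, 18.3]{Rock}. So there are $\gamma^1,\dots,\gamma^m\in\cal P$ such that the points $y_i:=\bar C(\gamma^i)$ lie in $\Phi$, and their convex hull contains a ball of $y+E$ with centre $y$ and some radius $2\eta>0$. It follows that
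\begin{equation}\label{stable}
y\in\mathrm{conv}\{y_1',\dots,y_m'\}\quad\mbox{whenever }y_i'-y_i\in E\mbox{ and }|y_i'-y_i|\le\eta\mbox{ for all }i.
\end{equation}
Indeed, $\max_i\langle\zeta,y_i'-y\rangle\ge\eta$ for each unit vector $\zeta\in E$, so $y$ cannot be separated from these points within $y+E$.

\textit{Step 2: a potential.} Suppose that the concatenations $\alpha\beta$ and $\alpha'\beta'$ belong to $\cal P$, and that the finite walks $\alpha,\alpha'$ end at the same state. Then $\alpha\beta'\in\cal P$. This is clear if $\beta'$ is finite. If $\beta'$ is infinite, it visits the states of $\alpha$ finitely often, so placing $\alpha$ before it creates only finitely many new returning steps. Likewise $\alpha'\beta\in\cal P$.

Now let $\alpha\beta$ and $\alpha'\beta'$ be among $\gamma^1,\dots,\gamma^m$; they may be the same walk. We have
\[
\bar C(\alpha\beta')+\bar C(\alpha'\beta)=\bar C(\alpha\beta)+\bar C(\alpha'\beta').
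\]
Since $\Phi$ is a face, $\bar C(\alpha\beta')\in\Phi$, and hence $\bar C(\beta')-\bar C(\beta)\in E$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. For a state $x$ of one of the $\gamma^i$, we may thus define $\psi(x):=\Pi\bar C(\beta)$, where $\beta$ is the remainder of any $\gamma^i$ after any visit to $x$. Every edge $(x,b)$ of these walks satisfies
\begin{equation}\label{pot}
\Pi\bar C(x,b)=\psi(x)-\psi(F(x,b)).
\end{equation}
The walks have finite cost. Hence $\psi$ is bounded, and $\{x:|\psi(x)|>\delta\}$ is finite for each $\delta>0$.

\textit{Step 3: the tails.} Put $\varepsilon:=\eta/(m+1)$. Choose $N$ such that each finite $\gamma^i$ has at most $N$ steps, and each infinite $\gamma^i$ has cost at most $\varepsilon$ after step $N$. Each infinite $\gamma^i$ has a tail avoiding all the states visited by $\gamma^1,\dots,\gamma^m$ up to step $N$. Apply Lemma \ref{tail} to this tail, obtaining a set $U_i$ and a rule on it. At a state $x$ of $U:=\bigcup_iU_i$, use the rule with the least index $i$ such that $x\in U_i$.

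This index never increases along the chain, so it is eventually constant. Apply the strong Markov property at the moments when it changes. We see that, from each $x\in U$, the chain is almost surely transient and non-explosive, with expected cost at most $m\varepsilon$. Let $z(x)$ be the expected sum of $\bar C$ along it. By transience, $\psi(X_n)\to0$ almost surely. Summing (\ref{pot}) and taking expectations gives
\begin{equation}\label{zpsi}
\Pi z(x)=\psi(x),\qquad x\in U.
\end{equation}

For each finite $\gamma^i$, choose a closed walk of zero cost and positive duration through its last state. The states of these closed walks form a finite set $U_0\subseteq Z$, disjoint from $U$. At each state of $U_0$, choose uniformly among the edges of these closed walks that leave it. An edge of positive duration is accessible from every state of this finite chain. So the chain is non-explosive, and it has zero cost. Put $z:=0$ on $U_0$.

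\textit{Step 4: the initial parts.} If $x_0\in Z$, then $y=0$ and $x_0\in U_0$, and we are done. Otherwise, let $\alpha^i$ be the part of $\gamma^i$ up to its first visit to $U\cup U_0$, let $x^i$ be the last state of $\alpha^i$, and put $y_i':=\bar C(\alpha^i)+z(x^i)$. If $\gamma^i$ is finite, then $y_i'=y_i$. If it is infinite, then $\alpha^i$ has more than $N$ steps, so $|y_i'-y_i|\le(m+1)\varepsilon=\eta$. Moreover, $y_i'-y_i\in E$ by (\ref{zpsi}). By (\ref{stable}), $y=\sum_i\lambda_iy_i'$ for some probability vector $\lambda$.

Let $M(x,b)$ be the sum over $i$ of $\lambda_i$ times the number of occurrences of the edge $(x,b)$ in $\alpha^i$. Put $M(x):=\sum_bM(x,b)$. On the finite set $S:=\{x:M(x)>0\}$, choose $b$ with probability $M(x,b)/M(x)$. The chain can leave $S$ only for $U\cup U_0$, and this set is accessible from every state of $S$. Thus the transition matrix $P$ restricted to $S$ has spectral radius less than one, and the equation $\nu=\delta_{x_0}+\nu P$ has a unique solution. Both $M(\cdot)$ and the vector of expected numbers of visits solve it. Consequently, each edge $(x,b)$ with $x\in S$ is used $M(x,b)$ times on average, and the chain enters $U\cup U_0$ with the distribution $\sum_i\lambda_i\delta_{x^i}$.

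We have specified a stationary strategy on a countable set. Extend it by a fixed control elsewhere. It is non-explosive, and $\V(x_0,\widetilde\pi)=\sum_i\lambda_iy_i'=y$. \epf

\par\noindent\textit{Proof of Theorem \ref{main}.} In each case we represent $\V(x_0,\pi)$ by Lemma \ref{mix}(a) and apply Proposition \ref{pmix}.

(a) Choose the paths so that they satisfy (\ref{root}). The transient ones are light, and those reaching $\Delta$ visit $Z$. Any other path visits some $x\in\X$ infinitely often. Its cost is finite, so $\inf_bc(x,b)=0$. By compactness and lower semicontinuity, $c(x,b)=0$ for some $b=(\theta,a)$. Since the impulse cost is positive, $\theta=\infty$. Use this control at the first visit to $x$. The new path reaches $\Delta$, and its vector $\bar C$ is no larger.

(b) The space $\X$ is covered by countably many sets, each of which is almost surely visited finitely often. Thus almost every path is light or reaches $\Delta$.

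(c) Suppose that one of the paths has a returning step of positive cost. Delete a closed subwalk containing this step. The path remains non-explosive, and Lemma \ref{mix}(b) gives a contradiction with Pareto optimality. So all returning steps have zero cost, and the transient paths are light. If a path visits a state infinitely often, then all the steps after the first visit are returning, and their total duration is infinite. That state therefore belongs to $Z$. \epf

\begin{remark}
Positivity of the impulse cost in (a) and $\sigma$-finiteness in (b) cannot be omitted. Let $J=0$, $\X=[0,\infty)$, $x_0=0$, $\phi(x,t)=x+t$, $l\equiv0$, $C^I_0\equiv0$ and $C^g_0(x)=3x^2$, with a single impulse. The one-step cost is $\theta^3$. The strategy $\theta_n=1/n$ is non-explosive, has finite cost and satisfies (\ref{root}). Under a stationary strategy of finite cost, the $\Theta_n$ are identically distributed, so they all vanish.
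\end{remark}

\subsection{Sharpness of the square root}

\begin{theorem}\label{sharp}
Let $g:[0,\infty)\to[0,\infty)$ satisfy $\liminf_{t\downarrow0}g(t)/\sqrt t=0$. There is a model with $J=0$ and $C_0^I>0$, satisfying Condition \ref{cond}, in which the following assertions hold.
\begin{itemize}
\item[(a)] Some deterministic non-explosive strategy has finite cost, visits each state at most twice, and satisfies $\sum_ng(c(X_{n-1},B_n))<\infty$.
\item[(b)] Every stationary non-explosive strategy has infinite cost.
\end{itemize}
\end{theorem}

\pf For $k\ge1$, choose $\varepsilon_k\in(0,4^{-k}]$ with $g(\varepsilon_k)\le2^{-k}\sqrt{\varepsilon_k}$, and put $n_k:=\lceil\varepsilon_k^{-1/2}\rceil$. Let $\X:=\{(k,i):k\ge1,~0\le i\le n_k\}$ with the discrete topology. We view it as a comb whose $k$th tooth has the tip $(k,n_k)$. Let $x_0:=(1,0)$, $\A:=\{+,-\}$, $\phi(x,t):=x$, and
\begin{gather*}
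l((k,0),+):=(k,1),\qquad l((k,0),-):=(k+1,0),\qquad l((k,n_k),\pm):=(k,n_k-1),\\
l((k,i),\pm):=(k,i\pm1)\quad\mbox{for }0<i<n_k.
\end{gather*}
At the tip of the $k$th tooth, put $C_0^g=C_0^I=\varepsilon_k/2$. At its other states, put $C_0^g=1$ and $C_0^I=\varepsilon_k$.

(a) In each tooth, go to the tip at once, wait there for one unit of time, return at once, and pass to the next tooth. This takes $2n_k+1\le5\varepsilon_k^{-1/2}$ steps, each of cost $\varepsilon_k$. The sums of $c$ and of $g(c)$ are both at most $5\sum_k2^{-k}=5$.

(b) Suppose that a stationary non-explosive strategy has finite cost. Almost surely, all its waiting times are finite, it leaves each tooth after finitely many steps, and it spends a finite time away from the tips. So it visits infinitely many tips. If $p_k$ is the probability of visiting the $k$th tip, the Borel--Cantelli lemma gives $\sum_kp_k=\infty$.

Fix $k$ with $p_k>0$. For $1\le i\le n_k$, let $m_i\in(0,\infty)$ be the expected number of moves from $(k,i-1)$ to $(k,i)$. It is also the expected number of opposite moves. Put $m_0:=1$, the number of moves to the next tooth. By stationarity, the probabilities of $+$ and $-$ at $(k,i)$, $i<n_k$, are in the ratio $m_{i+1}:m_i$. The gambler's ruin formula and the Cauchy--Schwarz inequality give
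\[
p_k=\Big(\sum_{i=0}^{n_k}\frac1{m_i}\Big)^{-1}\le\frac1{n_k^2}\sum_{i=1}^{n_k}m_i\le\varepsilon_k\sum_{i=1}^{n_k}m_i.
\]
The right-hand side is at most the expected cost incurred in the $k$th tooth. Summing over $k$ gives a contradiction. \epf

\begin{remark}
In this model, disintegrating the occupation measure of the strategy in (a), as in \cite{PZ}, gives a stationary strategy of finite cost. By (b), that strategy explodes with positive probability. The value of problem (\ref{prob}) is $\sum_k\varepsilon_k$, because any finite number of teeth can be skipped, and it is not attained. If the same costs serve instead as a constraint with $d_1=5$, and the objective is zero, then an optimal strategy exists but no stationary strategy is feasible. So Pareto optimality in Theorem \ref{main}(c) cannot be replaced by optimality.
\end{remark}

\section{The value function}\label{sec5}

In this section $J=0$. Let $W(x)$ be the infimum of $\V_0(x,\pi)$ over the strategies that are non-explosive from $x$. By Lemma \ref{mix}, it is also the infimum of $c(\gamma)$ over the non-explosive paths from $x$. When explosion is allowed and Condition \ref{cond} holds, the value function is lower semicontinuous, and one deterministic stationary strategy is optimal for all initial states, see \cite[Prop.3.1]{PZ}. Both properties are lost in the following linear-quadratic model.

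Let $\X=\RR^5$, with states $\xi=(x,u,p,q,e)$, and let $\A=\{0,1,2,3,4\}$. Put
\begin{equation}\label{lq}
\begin{aligned}
&\phi(\xi,t):=(x,u,p,q,e+tq),\qquad C^g_0(\xi)=C^I_0(\xi,a):=|\xi|^2,\\
&l(\xi,a):=\Big(x-au,~\frac u{10},~\frac{\alpha_ap+\beta_au}{10},~\frac{\alpha_a^2q+2\alpha_a\beta_ap+\beta_a^2u}{10},~e\Big),\quad a=0,1,2,3,\\
&l(\xi,4):=(x,~u,~p-2u,~q-4p+4u,~e),
\end{aligned}
\end{equation}
where $(\alpha_a,\beta_a)$ equals $(2,-1)$, $(1,2)$, $(1,-2)$, $(1,-1)$ for $a=0,1,2,3$, respectively. Condition \ref{cond} is satisfied.

\begin{theorem}\label{nonborel}
In the model (\ref{lq}), the set $\{x\in\RR:W(x,1,3,9,0)<\infty\}$ is not Borel.
\end{theorem}

\pf Starting from $(x,1,3,9,0)$, we always have $u>0$, $p=uy$ and $q=uy^2$ for an integer $y$, which is initially $3$. We call the impulses $0,1,2,3$ digits. The digit $a$ divides $u$ by ten and replaces $y$ by $\alpha_ay+\beta_a$. The impulse $4$ replaces $y$ by $y-2$. The coordinate $e$ never decreases, and it increases strictly during any wait of positive length with $y\ne0$.

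\textit{Step 1: a non-Borel set.} List the dyadic rationals of $(0,1)$ as $(r_1,r_2,\dots)=(\frac12,\frac14,\frac34,\frac18,\dots)$, so that $2^kr_k$ is an integer. Let $\cal N$ be the set of $\omega\in\{0,1\}^{\mathbb N}$ for which $\{r_k:\omega_k=1\}$ contains an infinite strictly decreasing sequence. By the Lusin--Sierpi\'nski theorem \cite[Thm.27.12]{Kechris}, the linear orders on $\mathbb N$ that are not well-orders form a non-Borel set. Embedding an order into the dyadic rationals, one point at a time, is a Borel reduction of that set to $\cal N$. Hence $\cal N$ is not Borel.

\textit{Step 2: the coding.} To $\omega$ we assign a sequence of digits $a_1,a_2,\dots$, built from blocks with the help of an integer pointer $i$, initially zero. Block $k=1,2,\dots$ consists of:
\begin{itemize}
\item one digit $0$, which doubles the pointer;
\item the shortest string of digits $1$ and $2$ that brings the pointer to $2^kr_k$, where $1$ lowers it by one and $2$ raises it by one;
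\item if $\omega_k=1$, two digits $3$, the second of which raises the pointer by one.
\end{itemize}
We call the period between these two digits $3$ test $k$. During block $k$, the pointer stays in $[0,2^k]$. The number $x(\omega):=\sum_{n\ge1}a_n10^{1-n}$ depends continuously on $\omega$. So it suffices to prove that $W(x(\omega),1,3,9,0)<\infty$ if and only if $\omega\in\cal N$.

Suppose that the digits $a_1,a_2,\dots$ are applied in this order, with impulses $4$ inserted anywhere. Introduce a counter $z$, initially $1$, which is doubled by the digit $0$ and lowered by one by the impulse $4$. By induction,
\begin{equation}\label{counter}
y=2(z-i)\ \mbox{ during tests},\qquad y=2(z-i)+1\ \mbox{ at all other times}.
\end{equation}
Let $k$ be the number of digits $0$ applied so far. The ratio $z/2^k$ never increases. By (\ref{counter}), $y=0$ exactly when test $k$ is in progress and $z/2^k=r_k$. After $n$ digits, $u=10^{-n}$ and $0\le x\le10u/3$.

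\textit{Step 3: necessity.} Consider a non-explosive path of finite cost from $(x(\omega),1,3,9,0)$. All its waiting times are finite, since $u>0$. The running cost is integrated over $[0,\infty)$, so no coordinate stays bounded away from zero from some step on. Applied to $u$, this shows that infinitely many digits are used. Applied to $e$, it shows that the path waits only when $y=0$.

The digits used are $a_1,a_2,\dots$. Indeed, suppose that the first wrong digit is applied when $u=u_*$. It changes $x$ by an amount that differs from the correct one by at least $u_*$. The later digits subtract a total amount in $[0,u_*/3]$, and the later correct digits would do so too. Thus $|x|\ge2u_*/3$ forever, which is impossible.

Each test contains finitely many steps, so the path waits during infinitely many tests $k_1<k_2<\dots$. Then $r_{k_1}\ge r_{k_2}\ge\dots$, and these numbers are distinct. Hence $\omega\in\cal N$.

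\textit{Step 4: sufficiency.} If $\omega\in\cal N$, there are $k_1<k_2<\dots$ with $\omega_{k_m}=1$ for all $m$ and $r_{k_1}>r_{k_2}>\dots$. Apply the digits $a_1,a_2,\dots$. In test $k_m$, use the impulse $4$ until $z=2^{k_m}r_{k_m}$, and then wait for one unit of time. Do not wait at any other moment. This path is non-explosive, and $e$ remains zero.

Between the $n$th and the $(n+1)$st digit, $z$ and $i$ lie in $[0,2^n]$. Therefore $|y|\le3\cdot2^n$ and $|\xi|\le17(2/5)^n$. This period contains at most $2^n+1$ impulses, counting the $(n+1)$st digit, and at most one unit of time. The total cost is at most $17^2\sum_{n\ge0}(2^n+2)(4/25)^n<\infty$. \epf

\begin{corollary}
In the model (\ref{lq}), the following assertions hold.
\begin{itemize}
\item[(a)] The function $W$ is not a pointwise limit, or an iterated pointwise limit, of sequences of Borel functions. In particular, it cannot be obtained in this way from the value functions of penalized models that satisfy Condition \ref{cond} and allow explosion.
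\item[(b)] No single strategy is non-explosive with finite cost from every state where $W$ is finite.
\end{itemize}
\end{corollary}

\pf Such limits are Borel, which gives (a). For a fixed $\pi$, the functions $\xi\mapsto\V_0(\xi,\pi)$ and $\xi\mapsto P^\pi_\xi(T_\infty=\infty)$ are Borel. So the states from which $\pi$ is non-explosive with finite cost form a Borel subset of $\{W<\infty\}$, which must be a proper subset. \epf

The phenomenon does not depend on infinite values or unbounded primitives. Recall that a function $f$ is lower semianalytic if all the sets $\{f<r\}$ are analytic.

\begin{proposition}
\begin{itemize}
\item[(a)] In every model, $W$ is lower semianalytic.
\item[(b)] Let $K$ be a compact metric space and $f:K\to[0,1]$ be lower semianalytic. There is a model with compact $\X\supseteq K$, compact $\A$ and continuous primitives such that $W=f$ on $K$, whereas the value with explosion allowed is identically zero.
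\end{itemize}
\end{proposition}

\pf (a) The set $\{W<r\}$ is the projection on $\X$ of the Borel subset of $\X\times\B^{\mathbb N}$ formed by the non-explosive paths of cost less than $r$.

(b) Let $\A:=[0,2]\times[0,1]$. The set $\{(k,r)\in K\times[0,2]:f(k)<r\}$ is analytic. It is therefore the projection of a $G_\delta$ set $G\subseteq K\times\A$, see \cite[14.3]{Kechris}. Write $G=\bigcap_nO_n$ with decreasing open sets $O_n$. The function $\sum_n\II_{O_n}$ is lower semicontinuous, and is infinite exactly on $G$. It is the sum of a series $\sum_{n\ge1}g_n$ of nonnegative continuous functions. Splitting the terms into equal parts, we may assume that $g_n\le1$ and $\sup g_n\to0$. Put $g_\infty:=0$.

Let $\X:=K\times\A\times\{0,1,\dots,\infty\}\times[-1,1]$, with states $(k,a,n,s)$. The flow replaces $s$ by $\max\{s-t,-1\}$, and the running cost rate is $\max\{-s,0\}$. If $n=0$, the impulse $a'=(r,\beta)$ costs $r$ and leads to $(k,a',1,s)$. If $n\ge1$, every impulse is free and leads to $(k,a,n+1,\min\{s+g_n(k,a),1\})$. These primitives are continuous. Immediate impulses with $r=0$ give an explosive path of zero cost from every state.

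Identify $k\in K$ with $(k,(0,0),0,0)$. Applying no impulse has infinite cost, so let $a=(r,\beta)$ be the first impulse. If $(k,a)\in G$, apply it at once, and apply each further impulse as soon as $s=0$. This path is non-explosive and costs $r$, which is the least possible cost with this first impulse. If $(k,a)\notin G$, the sum of the upward jumps of $s$ is finite. Along a non-explosive path, $s$ then tends to $-1$, and the cost is infinite. Hence $W(k)=\inf\{r\in[0,2]:f(k)<r\}=f(k)$. \epf

\section{Conclusion}\label{sec6}

When accumulation of impulses is forbidden, the constrained impulse control problem still has an exact linear program, although its value need not be attained. For a fixed initial state, stationary non-explosive strategies reproduce every finite Pareto optimal performance vector. Under the hypotheses of Theorem \ref{main}(a) or (b), they also outperform the strategies whose one-step costs have summable square roots, and this order is sharp. The dependence of the value on the initial state is lower semianalytic, and can fail to be Borel even in a linear-quadratic model.

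Our construction of stationary strategies relies on the reduction to finitely many paths. We do not know whether Theorem \ref{main} holds for an arbitrary initial distribution.

\appendix
\section{A rule on a finite strongly connected graph}

The next lemma was used in the proof of Lemma \ref{tail}. In it, a rule may also choose an additional action, called exit, at one specified state. The arrangement of a walk and a return walk into a chain of cycles is familiar from directed network design, see \cite{FR}. For the facts on random walks and conductances, see \cite[Ch.2]{LP}.

\begin{lemma}\label{gadget}
Let $H$ be a finite strongly connected graph whose edges have finite costs, and let $r>\sum_{e\in H}\sqrt{c(e)}$. Let $s$ (the entrance) and $o$ (the exit state) be states of $H$, and let $L$ be a simple cycle in $H$ with $\tau(L)>0$. There is a rule on a set containing $s$ and $o$, using only edges of $H$ and the exit at $o$, such that from every state of this set:
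\begin{itemize}
\item[(a)] the chain exits almost surely, and its expected cost before the exit is at most $11r^2+2c(L)/\tau(L)$;
\item[(b)] its duration before the exit is at least one with probability at least $1/4$.
\end{itemize}
\end{lemma}

\pf We first select a subgraph on which the chain reduces to a birth-and-death chain, and then choose the probabilities.

Suppose that $o$ is not on $L$. Take a simple walk $P=(v_0,\dots,v_n)$ from $v_0=o$ to $L$, meeting $L$ only at $v_n$. Take a simple walk $R$ from $L$ to $o$, meeting $L$ only at its first state $v_*$. Give $v_k$ the level $k$, and $v_*$ the level $n$. The visits of $R$ to $\{v_*,v_0,\dots,v_{n-1}\}$ cut it into pieces. To a piece leading from a level $k$ to a level $k'<k$, assign the interval $(k',k]$. These intervals cover $(0,n]$. Choose a minimal subcover $(m_i,n_i]$, $i=1,\dots,q$, listed from left to right, and let $R_i$ be the corresponding pieces. With $n_0:=0$, minimality gives
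\begin{equation}\label{cover}
m_1=0,\qquad n_0<n_1<\dots<n_q=n,\qquad n_{i-2}<m_i\le n_{i-1}\quad(2\le i\le q).
\end{equation}
The interior states of the $R_i$ are all distinct, and lie on neither $P$ nor $L$.

In the union of $P$, $L$ and the $R_i$, a choice exists only at the states $w_i:=v_{n_i}$, $0\le i<q$, and $w_q:=v_*$. By (\ref{cover}), the following moves lead from one such state to the next one visited.
\begin{itemize}
\item From $w_{i-1}$ to $w_i$: follow $P$, and for $i=q$ continue along $L$ to $v_*$.
\item From $w_i$ to $w_{i-1}$: follow $R_i$ and then $P$.
\item From $w_q$ to itself: go once around $L$.
\end{itemize}
In addition, the chain may exit at $w_0$.

Choose positive numbers $c'(e)\ge c(e)$ with $\sum_{e\in H}\sqrt{c'(e)}\le r$. Let $\ell_i$ be the sum of $c'$ over $R_i$, over the part of $P$ between the levels $m_i$ and $n_i$, and, if $i=q$, over $L$. The two moves between $w_{i-1}$ and $w_i$ together cost at most $\ell_i$. By (\ref{cover}), each edge contributes to at most two of the $\ell_i$. Therefore
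\[
\Sigma:=\sum_{i=1}^q\sqrt{\ell_i}\le2r.
\]
Give both moves between $w_{i-1}$ and $w_i$ the weight $\kappa_i:=\Sigma/\sqrt{\ell_i}$. Give the exit the weight $\kappa_0:=1$, and the round of $L$ the weight $\kappa:=\lceil1/\tau(L)\rceil$. At each $w_i$, choose among the available options with probabilities proportional to their weights.

If $o$ is on $L$, use only $L$, with $q:=0$, $w_0:=o$, $\Sigma:=0$, $\kappa_0:=1/2$ and the same $\kappa$. In both cases, add a simple walk from $s$ to the selected subgraph, meeting it only at the end, and follow this walk deterministically. The rule is now defined. Since the exit is accessible from every state, it occurs almost surely.

The resistance between $w_i$ and the exit is $\rho_i:=\sum_{k=0}^i1/\kappa_k$. In both cases, $1\le\rho_i\le\rho_q=2$. Starting from $w_i$, a move from $w_i$ of weight $\kappa'$ is made $\kappa'\rho_i$ times on average. From any other starting state, this expectation is no larger. Before its first visit to $\{w_0,\dots,w_q\}$, the chain repeats no edge, and so pays at most $r^2$. Its expected cost is thus at most
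\[
r^2+2\sum_{i=1}^q\kappa_i\ell_i+2\kappa c(L)\le r^2+2\Sigma^2+2c(L)+\frac{2c(L)}{\tau(L)}\le11r^2+\frac{2c(L)}{\tau(L)}.
\]
This proves (a).

From $w_i$, the chain reaches $w_q$ before the exit with probability $\rho_i/\rho_q\ge1/2$. From $w_q$, the number $N$ of rounds of $L$ has mean $2\kappa$. By the strong Markov property, it is geometrically distributed on $\{0,1,\dots\}$. Hence
\[
P(N\ge\kappa)=\Big(1-\frac1{2\kappa+1}\Big)^{\kappa}\ge\frac12.
\]
Since $\kappa\tau(L)\ge1$, assertion (b) follows. \epf

\begin{thebibliography}{99}
\small
\bibitem{Barles} G. Barles, Deterministic impulse control problems, \emph{SIAM J. Control Optim.} 23 (1985).
\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Impulse Control and Quasi-Variational Inequalities}, Gauthier-Villars, 1984.
\bibitem{BS} D. Bertsekas and S. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.
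\bibitem{Claeys} M. Claeys, D. Arzelier, D. Henrion and J.-B. Lasserre, Measures and LMI for impulsive optimal control with applications to space rendezvous problems, arXiv:1110.3674.
\bibitem{CDRS} D. Coppersmith, P. Doyle, P. Raghavan and M. Snir, Random walks on weighted graphs and applications to on-line algorithms, \emph{J. ACM} 40 (1993).
\bibitem{DHP} F. Dufour, M. Horiguchi and A. Piunovskiy, The expected total cost criterion for Markov decision processes under constraints: a convex analytic approach, \emph{Adv. Appl. Probab.} 44 (2012).
\bibitem{FS} E. Feinberg and A. Shwartz, Constrained discounted dynamic programming, \emph{Math. Oper. Res.} 21 (1996).
\bibitem{FR} J. Feldman and M. Ruhl, The directed Steiner network problem is tractable for a constant number of terminals, \emph{SIAM J. Comput.} 36 (2006).
\bibitem{FiSk} O. Finkel and M. Skrzypczak, On the topological complexity of $\omega$-languages of non-deterministic Petri nets, \emph{Inform. Process. Lett.} 114 (2014).
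\bibitem{Hill} T. Hill, On the existence of good Markov strategies, \emph{Trans. Amer. Math. Soc.} 247 (1979).
\bibitem{Kechris} A. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{KMST19} S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke, B\"uchi objectives in countable MDPs, \emph{Proc. ICALP}, 2019.
\bibitem{KMST21} S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke, Transience in countable MDPs, \emph{Proc. CONCUR}, 2021.
\bibitem{LJC} \'A. L\'opez-Caro, A. Jonsson and M. Calvo-Fullana, A convex analytic theory for nonstationary constrained Markov decision processes with Borel spaces, arXiv:2612.38091.
\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.
\bibitem{PPTZ} A. Piunovskiy, A. Plakhov, D. Torres and Y. Zhang, Optimal impulse control of dynamical systems, arXiv:1802.09809.
\bibitem{PZ} A. Piunovskiy and Y. Zhang, Linear programming approach to optimal impulse control problems with functional constraints, arXiv:1910.01098.
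\bibitem{PZagg} A. Piunovskiy and Y. Zhang, Aggregated occupation measures and linear programming approach to constrained impulse control problems, arXiv:2010.04601.
\bibitem{PZext} A. Piunovskiy and Y. Zhang, Extreme occupation measures in Markov decision processes with a cemetery, arXiv:2307.03158.
\bibitem{PZdual} A. Piunovskiy and Y. Zhang, Primal-dual programs for the constrained optimal impulse control: discounted model, arXiv:2504.18387.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{RW} H. Rubin and O. Wesler, A note on convexity in Euclidean $n$-space, \emph{Proc. Amer. Math. Soc.} 9 (1958).
\bibitem{Sk} M. Skrzypczak, B\"uchi VASS recognise $\Sigma^1_1$-complete $\omega$-languages, \emph{Proc. Reachability Problems}, 2018.
\bibitem{Strauch} R. Strauch, Negative dynamic programming, \emph{Ann. Math. Statist.} 37 (1966).
\end{thebibliography}

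\end{document}
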